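\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\artanh}{\operatorname{artanh}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf The sharp smoothness threshold for a robust Gaussian reduction of the multivariate partial linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a partial linear model on a $q$-dimensional grid with independent errors of median zero. The error distributions are unknown, may change from one design point to the next, and need have no moments. Robust procedures for such models often begin by making the data approximately Gaussian. We determine how smooth the functional component must be for this to be possible in total variation, so that every Gaussian procedure becomes available at once. For an $\alpha$-H\"older component and error densities that are Lipschitz at zero, the critical value of $\alpha/q$ is $(3+\sqrt{41})/16\approx0.588$, which exceeds the classical value $1/2$. Above it, one explicit transformation produces homoskedastic Gaussian regression at any noise level greater than $1/(2h_*)$, where $h_*$ bounds the error densities at zero from below. A reverse transformation shows that this level is exact. Below it, every transformation fails at every noise level. We also find the threshold for densities of any higher smoothness, and show that $\alpha>q/2$ suffices when the errors are identically distributed.
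\end{abstract}

\section{Introduction}

The subject of this paper is the partial linear model
\begin{equation}\label{model}
Y_i=\mu_i+\xi_i,\qquad \mu_i=X_i'\beta+f(U_i),\qquad i=1,\ldots,n.
\end{equation}
The points $U_i$ run through the grid $\{1/m,\ldots,1\}^q$, so that $n=m^q$, and the covariates $X_i\in\bR^p$ are observed. The vector $\beta$ and the function $f$, which includes the intercept, are unknown. The errors $\xi_i$ are independent with median zero. Each has its own unknown distribution, on which we impose conditions only near zero. This is the natural setting for median regression, where the spread and shape of the errors depend on the covariates in an unspecified way.

\citet{levine} estimates $f$ in \eqref{model} when the errors are identically distributed. Following \citet{bcz}, he bins the grid, computes the median in each bin, corrects its bias, and treats the medians as Gaussian observations. The block thresholding rule of \citet{cai} is then applied to them. The approximation errors are tracked through the risk of that one rule, and the resulting theorems carry smoothness restrictions that tighten as $q$ grows. Behind this approach is a more general question. Can the data be transformed, without knowledge of the errors, so that \emph{any} Gaussian estimator, test or confidence set may be used afterwards? If so, how much smoothness does this require in dimension $q$?

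The question belongs to the comparison of experiments \citep{lecam}, where the answer is usually that the H\"older index $\alpha$ must exceed $q/2$. This is the boundary for the equivalence of Gaussian regression and white noise; see \citet{bl}, \citet{bz} and \citet{reiss}. \citet{gn} obtain a Gaussian approximation for $q=1$ and $\alpha>1/2$ when the errors have a known regular density. \citet{carter} treats Gaussian errors with an unknown smooth variance function. The closest work to ours is \citet{cz}, who prove that the experiment formed by the bin medians is asymptotically Gaussian for $q=1$ and symmetric, identically distributed errors. For heteroskedastic quantile regression, \citet{bccf} and \citet{cfs} couple particular series estimators with Gaussian processes whose covariance depends on the unknown densities. We know of no earlier reduction in total variation that allows unknown, non-identical error distributions of the generality considered here.

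We answer the question for every $q$, apart from the boundary case. If the error densities have smoothness $r\ge1$ at zero, the critical value of $\alpha/q$ is the positive root of $r(2s-1)(4s+1)=s$, namely
\begin{equation}\label{sr}
s_r=\frac{2r+1+\sqrt{36r^2+4r+1}}{16r}.
\end{equation}
The local Lipschitz condition of \citet{bcz} and \citet{levine} gives $s_1=(3+\sqrt{41})/16=0.5876\ldots$, and three derivatives give $s_3=0.5282\ldots$. As $r\to\infty$, $s_r$ decreases to $1/2$. Above the threshold, the minimax risk of every decision problem with bounded loss lies asymptotically between the Gaussian minimax risks at two arbitrarily close noise levels. Below it, no transformation works, however much noise we are willing to accept.

Our transformation has two parts. The first produces many independent, nearly unbiased estimators of $\mu$ in each small bin. It uses undersmoothing and repeated bias correction on independent subsamples, in the spirit of \citet{robins} and \citet{nr}. The second converts these estimators, whose distributions are unknown, into one Gaussian observation. It applies the Poisson estimator of an exponential \citep[see][]{beskos} to the translation operator. The result is a signed kernel with negligible negative part. Nearly positive signed kernels were used by \citet{lou} for reductions between models with known noise. The lower bound rests on a different idea: a transformation that gets the mean right must create correlations in directions that it cannot locate, and so cannot remove.

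Section 2 gives the assumptions and the transformation. Section 3 states the main results, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{General approach to the Gaussian reduction}

\subsection{Assumptions and notation}

Throughout, $\beta\in\bR^p$ is arbitrary and $f$ belongs to the H\"older ball $\Lambda^\alpha(M)$ on $[0,1]^q$. We put $s=\alpha/q$. Fix $r\ge1$ and constants $0<h_*<\Gamma$ and $0<x_0<1/(2h_*)$.

\begin{asm}\label{aerr}
The distribution function $F_i$ of each $\xi_i$ belongs to the following class $\cH_r$. A member $F$ satisfies $F(0)=1/2$ and has a density $h$ on $[-x_0,x_0]$ with
\[
h(0)\ge h_*,\qquad |h(x)-P(x)|\le\Gamma|x|^r\quad(|x|\le x_0),
\]
for some polynomial $P$ of degree less than $r$ with coefficients bounded by $\Gamma$.
\end{asm}

We write $h_i$ for the density of $\xi_i$ at zero and $P_{\mu,\mathbf F}$ for the law of $Y$, where $\mathbf F=(F_1,\ldots,F_n)$.

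A \emph{bin} is a rectangle of grid points whose side lengths differ by at most a factor of two. For a bin $Q$, let $\mathcal Z_Q\subset\bR^Q$ be spanned by the coordinates of $X_i$ and the polynomials in $U_i$ of degree at most $q$. Choose a basis of $\mathcal Z_Q$ whose rows $z_i$ satisfy $|Q|^{-1}\sum_{i\in Q}z_iz_i'=I$. The dependence of $z_i$ on $Q$ is suppressed. The covariates are treated as fixed.

\begin{asm}\label{ades}
There is a constant $C_0$ such that, for every $\eta>0$ and all large $n$, we have $\max_{i\in Q}|z_i|\le C_0$ in every bin with $|Q|\ge n^\eta$.
\end{asm}

This leverage condition is automatic for $p=0$. Suppose instead that the $X_i$ are independent and uniformly bounded, with covariance matrices bounded below. Then Hoeffding's inequality gives the bound in all bins with $|Q|\ge\log^2n$, with probability tending to one. The laws of the $X_i$ may be discrete and may depend on $U_i$ in any way.

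If $s<1$, Taylor's formula gives
\begin{equation}\label{taylor}
\min_{\theta}\max_{i\in Q}|\mu_i-z_i'\theta|\le C(|Q|/n)^s.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. We write $u\ll v$ if $u\le n^{-c}v$, and $u\lesssim v$ if $u\le v(\log n)^C$, for all large $n$. The relation $u\asymp v$ means equality up to constant factors. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All such statements are uniform in $\beta$, $f$, $\mathbf F$ and the bins. Finally, $\phi$ is the standard normal density on $\bR^d$, and $g_+,g_-$ are the positive and negative parts of a function $g$.

\subsection{From unbiased estimators to a Gaussian observation}

Fix $d$ and $\rho\in(0,1/4)$. The following lemma is used for the reductions in both directions.

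\begin{lem}\label{pos}
Let $x_1,\ldots,x_L$, $L\le n$, be independent random vectors in $\bR^d$. Suppose that $\sum_l\bE x_lx_l'\preceq(1-2\rho)I$, $\sum_l|\bE x_l|\le1$, and $\max_l|x_l|\ll1$ w.o.p. Then
\[
\hat p=\prod_{l}(1-x_l'\nabla)\,\phi
\]
integrates to one, $\bE\int\hat p^2/\phi\le C$, and $\bE\int\hat p_-$ is negligible.
\end{lem}

Now let $L=\lceil n^\eta\rceil$ with $0<\eta<1$, and put $\Lambda=(1-\rho)L$. Draw a Poisson variable $N_0$ with mean $\Lambda$, and a uniformly random set $\mathcal S\subset\{1,\ldots,L\}$ of size $\min(N_0,L)$. Then draw $W$ from the density proportional to
\begin{equation}\label{draw}
\Big(\prod_{l\in\mathcal S}(1-x_l'\nabla)\,\phi\Big)_+.
\end{equation}
This rule does not use the distributions of the $x_l$.

\begin{prop}\label{gauss}
Let $x_1,\ldots,x_L$ be as in Lemma \ref{pos}. Put $m_l=\Lambda\,\bE x_l$ and $\bar m=L^{-1}\sum_lm_l$, and suppose that $\max_l|m_l|\ll1$. The squared Hellinger distance between the law of $W$ and $N(\bar m,I)$ is at most $C\max_l|m_l-\bar m|^4$ plus a negligible term.
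\end{prop}

\subsection{Transformation of the binned model}\label{proc}

Let $s>s_r$ and $\sigma>1/(2h_*)$. H\"older balls are nested up to a change of radius, so we may take $s$ as close to $s_r$ as we wish. Choose $\gamma$ with
\begin{equation}\label{gamma}
\frac1{2r(4s+1)}<\gamma<1-\frac1{2s}.
\end{equation}
This is possible exactly when $s>s_r$. For a small $\eta>0$, set
\[
\eps=n^{-s/(2s+1)},\quad b=n^{-\gamma},\quad b_0=b^{8/5},\quad a=b^r,\quad D=n^{-\eta}a^{-4},\quad \kappa=n^{2\eta}/b,
\]
and let $L,\Lambda$ be as above. Take three nested partitions of the grid into \emph{coarse}, \emph{medium} and \emph{fine} bins, with sizes of order $\eps^{-2}$, $n/D$ and $\kappa$.

Choose $\rho$ so small that $4h_*^2\sigma^2(1-\rho)^3(1-2\rho)>1$, and fix a large integer $J$. Give each index $i$, independently, one of the labels
\[
\mathsf A,\qquad \mathsf B,\qquad (l,t)\quad\text{with } 0\le l\le L,\ 1\le t\le J.
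\]
Each label $(l,J)$ with $l\ge1$ has probability $(1-\rho)/L$. The remaining mass is divided so that $\mathsf A$, $\mathsf B$ and the $(0,t)$ have probabilities of order one, and the other labels have probabilities of order $1/L$. For a label $\mathsf e$ of probability $\pi_{\mathsf e}$, write
\[
\av_{Q,\mathsf e}(w)=\frac1{\pi_{\mathsf e}|Q|}\sum_{i\in Q\text{ with label }\mathsf e}w_i.
\]
Let $\mathcal K$ be a bounded kernel on $[-1,1]$ that reproduces polynomials of degree less than $r$. The transformation has four steps.

\begin{enumerate}
\item In each coarse bin, fit an element of $\mathcal Z_Q$ to the observations labelled $\mathsf A$ by least absolute deviations. Call the fit $\hat\mu^0$, and define
\[
S_i=\tfrac12-1\{Y_i\le\hat\mu_i^0\},\qquad K_i^u=u^{-1}\mathcal K\big((Y_i-\hat\mu_i^0)/u\big)\quad(u>0).
\]
\item In each medium or fine bin, let $\hat G_Q=\av_{Q,\mathsf B}(K^bzz')$. For arrays $R=(R_i)$ and $K=(K_i)$, let $\hat\theta_{Q,l}(R,K)$ be the last term $\theta_J$ of the recursion
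\begin{equation}\label{rec}
\theta_0=0,\qquad \theta_t=\theta_{t-1}+\hat G_Q^{-1}\av_{Q,(l,t)}\big(z(R-Kz'\theta_{t-1})\big).
\end{equation}
\item In each medium bin, put
\[
\hat\mu_i^1=\hat\mu_i^0+z_i'\hat\theta_{Q,0}(S,K^{b_0}),\qquad R_i=S_i-K_i^{b_0}(\hat\mu_i^1-\hat\mu_i^0).
\]
\item In each fine bin, let $x_l=\sqrt{|Q|}\,\hat\theta_{Q,l}(R,K^b)/(\sigma\Lambda)$ for $1\le l\le L$, and draw $W$ from \eqref{draw}. Output
\[
V_i=\hat\mu_i^1+\sigma|Q|^{-1/2}z_i'W+\sigma Z_i^\perp,\qquad i\in Q,
\]
where $Z^\perp$ is an independent standard Gaussian vector on $\mathcal Z_Q^\perp$.
\end{enumerate}
If some $\hat G_Q$ is singular, set $V=0$.

\section{Optimality of the reduction}

A \emph{transformation} is a Markov kernel $T$ from $\bR^n$ to $\bR^n$. It may depend on the design, but not on $\beta$, $f$ or $\mathbf F$. With total variation normalized to lie in $[0,1]$, define
\[
\delta_n(\sigma)=\inf_T\ \sup_{\beta\in\bR^p,\ f\in\Lambda^\alpha(M),\ \mathbf F\in\cH_r^n}\big\|TP_{\mu,\mathbf F}-N(\mu,\sigma^2I_n)\big\|_{TV}.
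\]
Put $\sigma_*=1/(2h_*)$. Assumptions \ref{aerr} and \ref{ades} are in force throughout this section.

\begin{thm}\label{upper}
If $\alpha/q>s_r$ and $\sigma>\sigma_*$, then $\delta_n(\sigma)=O(n^{-c})$ for some $c>0$. The transformation of Section \ref{proc} attains this bound.
\end{thm}

\begin{thm}\label{lower}
If $\alpha/q<s_r$, then $\delta_n(\sigma)\to1$ for every $\sigma>0$.
\end{thm}

\begin{rem}\rm
The threshold can be understood as follows. The output must resolve bins of $\kappa=n^{1-1/(2s)}$ points. Such a bin shows the error density only down to a width of $1/\kappa$, which leaves its value at zero uncertain by $a=\kappa^{-r}$. This uncertainty multiplies the error of any preliminary fit. A fit with $D$ parameters then distorts the mean of the output by $na^2D^{-2s}$ in squared Euclidean norm, and its covariance by $Da^4$ in squared Frobenius norm. Both can be made small precisely when $s>s_r$.
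\end{rem}

The next result goes in the opposite direction.

\begin{thm}\label{reverse}
Let $\alpha>q/2$ and $0<\sigma<\sigma_*$. There is a transformation $T$ such that, for all $\beta$ and $f\in\Lambda^\alpha(M)$, the law $TN(\mu,\sigma^2I_n)$ is within $O(n^{-c})$ in total variation of a mixture of the laws $P_{\mu,\mathbf F}$, $\mathbf F\in\cH_r^n$.
\end{thm}

In particular, $\sigma_*$ cannot be lowered in Theorem \ref{upper}. Otherwise the two transformations together would reduce the noise level of Gaussian regression. This is impossible, as one sees by testing $f=0$ against $f=n^{-1/2}$.

Consider any decision problem with a loss in $[0,1]$ that depends on the action, on $(\beta,f)$ and possibly on $n$. Let $\mathcal R_n$ be its minimax risk in \eqref{model}, with the supremum taken also over $\mathbf F\in\cH_r^n$. Let $\mathcal R_n^G(\sigma)$ be its minimax risk under independent $N(0,\sigma^2)$ errors. Randomized procedures are allowed.

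\begin{cor}\label{risk}
If $\alpha/q>s_r$ and $0<\sigma'<\sigma_*<\sigma''$, then, uniformly over all such problems,
\[
\mathcal R_n^G(\sigma')-O(n^{-c})\le\mathcal R_n\le\mathcal R_n^G(\sigma'')+O(n^{-c}).
\]
If $\alpha/q<s_r$, then for every $\sigma>0$ there is a sequence of such problems with $\mathcal R_n^G(\sigma)\to0$ and $\mathcal R_n\to1$.
\end{cor}

The excess of $s_r$ over $1/2$ is due to heteroskedasticity.

\begin{thm}\label{iid}
If the supremum in $\delta_n(\sigma)$ is restricted to $F_1=\cdots=F_n\in\cH_r$, then $\delta_n(\sigma)=O(n^{-c})$ whenever $\alpha>q/2$ and $\sigma>\sigma_*$.
\end{thm}

\begin{rem}\rm
A transformation built for one value of $\alpha$ serves for every larger value and every $M$. Adaptive Gaussian procedures, such as block thresholding, therefore keep their guarantees in probability on these classes when applied to $V$. Tests keep their asymptotic level and power, and confidence sets keep their asymptotic coverage.
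\end{rem}

\section{Discussion and open questions}

Our results do not cover the boundary cases $\alpha/q=s_r$ and $\sigma=\sigma_*$, or densities with $r<1$. Assumption \ref{ades} excludes heavy-tailed covariates. When only $f$ is of interest, such covariates can be moved into the error, as \citet{levine} does. The theorems then apply with $p=0$, provided the variables $X_i'\beta+\xi_i$ are independent with laws in $\cH_r$.

Theorem \ref{lower} rules out a reduction that serves all decision problems. It does not say that a given familiar problem, such as estimating $f$ in mean square, has a slower rate below the threshold. The loss in the second part of Corollary \ref{risk} is built for the proof. It would be interesting to know whether a natural loss, perhaps one involving a quadratic functional, detects $s_r$.

The lower bound uses error distributions that vary quickly over the design. Theorem \ref{iid} treats the other extreme. Finding the threshold under a H\"older condition on $i\mapsto F_i$ would connect the two.

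\section{Appendix}

We first prove the two results of Section 2, and then the theorems.

\medskip\noindent{\bf Proof of Lemma \ref{pos}.}
Derivatives of $\phi$ integrate to zero, so $\int\hat p=1$. For a real polynomial $P(\zeta)=\sum_kc_k\zeta^k$ in multi-index notation, orthogonality of the Hermite polynomials gives
\begin{equation}\label{herm}
\int\frac{(P(-\nabla)\phi)^2}{\phi}=\sum_kk!\,c_k^2=\pi^{-d}\int_{\mathbb C^d}|P(\zeta)|^2e^{-|\zeta|^2}d\zeta.
\end{equation}
By independence, $\bE|\prod_l(1+x_l'\zeta)|^2\le\exp\{2|\zeta|+(1-2\rho)|\zeta|^2\}$. Hence $\bE\int\hat p^2/\phi\le C$.

Let $\delta\ll1$ be the bound on $\max_l|x_l|$. By the Cauchy--Schwarz inequality, truncating $x_l$ at $\delta$ changes its mean negligibly. Bernstein's inequality for the truncated vectors shows that, w.o.p.,
\begin{equation}\label{good}
\max_l|x_l|\le\delta,\qquad |\bar x|\le\log n,\qquad \Sigma\succeq\rho I,
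\end{equation}
where $\bar x=\sum_lx_l$ and $\Sigma=I-\sum_lx_lx_l'$. Fix a realization satisfying \eqref{good}.

The Fourier transform of $\hat p$ is $e^{-|\omega|^2/2}\prod_l(1+\mathrm i\omega'x_l)$, which has modulus at most $e^{-\rho|\omega|^2/2}$. For $|\omega|\le\log n$ it equals
\[
e^{\mathrm i\omega'\bar x-\omega'\Sigma\omega/2}\exp\Big\{\sum_{j\ge3}\frac{(-1)^{j-1}}j\sum_l(\mathrm i\omega'x_l)^j\Big\}.
\]
The $j$th term in braces has modulus at most $\delta^{j-2}|\omega|^j$. Given $A$, truncate this series and the exponential series at a large fixed order. The second factor becomes $1+P(\mathrm i\omega)+O(n^{-A})$, where $P$ is a real polynomial of bounded degree with coefficients $O(\delta)$. Frequencies $|\omega|>\log n$ contribute negligibly, so Fourier inversion gives, uniformly on $\bR^d$,
\[
\hat p=(1+P(-\nabla))\,\phi_{\bar x,\Sigma}+O(n^{-A}),
\]
where $\phi_{\bar x,\Sigma}$ is the $N(\bar x,\Sigma)$ density. On the ball $\mathcal B=\{|w|\le\log n\}$, the first term is $\phi_{\bar x,\Sigma}(1+O(\delta\log^Cn))>0$. Thus $\int_{\mathcal B}\hat p_-$ is negligible under \eqref{good}. The contributions of $\mathcal B^c$ and of the failure of \eqref{good} are negligible by Cauchy--Schwarz and the bound $\bE\int\hat p^2/\phi\le C$. \qed

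\medskip\noindent{\bf Proof of Proposition \ref{gauss}.}
Let $\hat p$ be the signed function in \eqref{draw}. Its normalized positive part is at $L_1$ distance $2\int\hat p_-$ from it. By Lemma \ref{pos}, applied given $\mathcal S$, the density of $W$ is at negligible $L_1$ distance from $\bE\hat p$.

Let $T_j$ be the average of $m_{l_1}\otimes\cdots\otimes m_{l_j}$ over distinct indices, with $T_j=0$ for $j>L$. Expanding the product gives
\[
\bE\hat p=\sum_{j\ge0}\frac{w_j}{j!}\langle T_j,(-\nabla)^{\otimes j}\rangle\phi,\qquad w_j=\frac{j!}{\Lambda^j}\,\bE\binom{|\mathcal S|}{j}.
\]
The Poisson factorial moments show that $P(N_0\le L-j)\le w_j\le1$. In particular, $1-w_j\le e^{-cL}$ for $j\le\rho L/2$.

Put $\varsigma=\max_l|m_l-\bar m|$ and substitute $m_l=\bar m+(m_l-\bar m)$ in $T_j$. The terms linear in $m_l-\bar m$ average to zero, so $\|T_j-\bar m^{\otimes j}\|\le2^j\varsigma^2$ for $j\le L$. Writing $\phi_{\bar m}=\phi(\cdot-\bar m)$, we obtain from \eqref{herm} that
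\[
\int\frac{(\bE\hat p-\phi_{\bar m})^2}{\phi}=\sum_j\frac{\|w_jT_j-\bar m^{\otimes j}\|^2}{j!}\le C\varsigma^4+Ce^{-cL}.
\]
On $\mathcal B$ we have $\phi_{\bar m}\ge c\phi$. There, $((\bE\hat p)_+^{1/2}-\phi_{\bar m}^{1/2})^2$ is at most a constant times the integrand above. Off $\mathcal B$ it is at most $|\bE\hat p-\phi_{\bar m}|$, whose integral over $\mathcal B^c$ is negligible by Cauchy--Schwarz. The triangle inequality completes the proof. \qed

\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
\emph{Orders of magnitude.} For small $\eta$, condition \eqref{gamma} gives
\begin{equation}\label{p1}
(\kappa/n)^s\ll n^{-1/2},\qquad aD^{-s}\ll n^{-1/2},\qquad Da^4\ll1.
\end{equation}
We also need
\begin{equation}\label{p2}
\kappa\ll\frac nD\ll\eps^{-2},\qquad \eps\ll a,\qquad \eps(\eps+b_0^r)\ll n^{-1/2},\qquad \frac D{nb_0^2}\ll\frac1b.
\end{equation}
By continuity it is enough to check \eqref{p2} at $s=s_r$ and $\eta=0$. There $1/2<s<0.588$, $\gamma=1-1/(2s)<0.15$ and $r\gamma=1/(8s+2)<1/6$. The required inequalities between exponents are
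\begin{gather*}
\gamma+4r\gamma<1,\qquad \frac2{4s+1}>\frac1{2s+1},\qquad \frac s{2s+1}>r\gamma,\\
s>\frac12,\qquad \frac{1.6}{8s+2}>\frac1{4s+2},\qquad 4r\gamma+2.2\gamma<1,
\end{gather*}
and all of them hold.

\emph{The first fit.} Put $G_Q=|Q|^{-1}\sum_{i\in Q}h_iz_iz_i'\succeq h_*I$. By Bernstein's inequality, w.o.p.\ all bins in the three partitions and all labels satisfy
\begin{equation}\label{lab}
\av_{Q,\mathsf e}(1)\le2,\qquad \|\av_{Q,\mathsf e}(zz')-I\|\ll1,\qquad \|\av_{Q,\mathsf e}(hzz')-G_Q\|\ll1.
\end{equation}
Condition on such labels.

In a coarse bin, let $\Phi$ be the criterion of Step 1, let $\theta^*$ attain the minimum in \eqref{taylor}, and put $t=\eps\log n$. For a unit vector $v$, the difference $\Phi(\theta^*+tv)-\Phi(\theta^*)$ is a sum of independent terms bounded by $Ct$. Since
\[
\bE(|\xi_i+e-u|-|\xi_i+e|)=\int_0^u(2F_i(x-e)-1)\,dx,
\]
its mean is at least $|Q|(ct^2-Ct\eps)$. By Hoeffding's inequality it exceeds $c|Q|t^2/2$ except with probability $e^{-c\log^2n}$. As $\Phi$ is $C|Q|$-Lipschitz, a net of polynomial size shows that the difference is positive for all unit $v$, w.o.p. Convexity then gives $\|\Delta^0\|_\infty\lesssim\eps$ w.o.p., where $\Delta^0=\mu-\hat\mu^0$.

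Condition on such a fit. For indices not labelled $\mathsf A$ and bandwidths $u\to0$, Assumption \ref{aerr} gives
\begin{equation}\label{mom}
\begin{gathered}
\bE S_i=h_i\Delta_i^0+O(|\Delta_i^0|^2),\qquad \bE K_i^u=h_i+O(u^r+|\Delta_i^0|),\\
|K_i^u|+\bE(K_i^u)^2\le C/u.
\end{gathered}
\end{equation}
By \eqref{p2}, it follows that
\begin{equation}\label{lin}
\bE S_i=(\bE K_i^{b_0})\Delta_i^0+O(n^{-1/2-c}),\qquad d_i:=\bE K_i^{b_0}-\bE K_i^b=O(a).
\end{equation}
Since $\kappa b\gg1$, Bernstein's inequality gives $\|\hat G_Q-G_Q\|\ll1$ w.o.p. From now on we also condition on observations labelled $\mathsf B$ for which this holds.

\begin{lem}\label{unb}
Let $N=\pi_{(l,J)}|Q|$. Suppose that the pairs $(R_i,K_i)$ used in \eqref{rec} are independent and satisfy
\begin{gather*}
|\bE K_i-h_i|\ll1,\qquad |K_i|+\bE K_i^2\ll N,\\
|\bE R_i|\ll N^{-1/2},\qquad \bE R_i^2\le\tfrac14+o(1),\qquad |R_i|\le\sqrt N.
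\end{gather*}
Then $\hat\theta=\hat\theta_{Q,l}(R,K)$ satisfies
\[
\bE\hat\theta\hat\theta'\preceq\frac{1+o(1)}{4h_*^2N}I,\qquad |\hat\theta|\lesssim N^{-1/2}\ \text{ w.o.p.}
\]
If $J$ is large enough, then for every $|\theta|\le1$,
\[
\bE\hat\theta=\theta+\mathcal Le+O(n^{-1}),\qquad e_i=\bE R_i-(\bE K_i)z_i'\theta.
\]
Here $\mathcal L$ is a linear map with $|\mathcal Le|\le C\|e\|_\infty$, which depends on the laws of the pairs only through the numbers $\bE K_i$.
\end{lem}

\begin{proof}
Write \eqref{rec} as $\theta_t=C_t\theta_{t-1}+u_t$, where
\[
C_t=I-\hat G_Q^{-1}\av_{Q,(l,t)}(Kzz'),\qquad u_t=\hat G_Q^{-1}\av_{Q,(l,t)}(zR).
\]
The pairs $(C_t,u_t)$ are independent. By \eqref{lab} and the hypotheses, $\bE\|C_t\|^2\le n^{-2c}$, with $c$ not depending on $J$. Also
\[
\bE u_tu_t'\preceq\frac{1+o(1)}{4h_*^2\pi_{(l,t)}|Q|}I.
\]
Since $\bE|C_t\theta_{t-1}|^2\le n^{-2c}\bE|\theta_{t-1}|^2$, the second moment bound follows by induction. Bernstein's inequality gives $\|C_t\|\le1$ and $|u_t|\lesssim N^{-1/2}$ w.o.p., which bounds $|\hat\theta|$. Finally,
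\[
\bE\theta_t-\theta=(\bE C_t)(\bE\theta_{t-1}-\theta)+\hat G_Q^{-1}\av_{Q,(l,t)}(ze).
\]
Iterate this identity and take $J\ge1/c$.
\end{proof}

\emph{The second fit.} In a medium bin, Lemma \ref{unb} applies to $(S,K^{b_0})$ with $N\asymp n/D$, by \eqref{p2} and \eqref{mom}. The partitions are nested, so \eqref{taylor} lets us choose $\theta$ with $\Delta_i^0=z_i'\theta+O(D^{-s})$. By \eqref{lin}, the error $\Delta^1=\mu-\hat\mu^1$ satisfies
\begin{equation}\label{second}
\|\bE\Delta^1\|_\infty\le C(D^{-s}+n^{-1/2}),\qquad \|\Delta^1\|_\infty\lesssim\sqrt{D/n}\ \text{ w.o.p.}
\end{equation}
Its coordinates have bounded second moments, and its restrictions to different medium bins are independent.

\emph{The fine bins.} Condition temporarily on a value of $\hat\mu^1$ that satisfies the second bound in \eqref{second}. Then
\begin{gather*}
\bE R_i=(\bE K_i^{b_0})\Delta_i^1+O(n^{-1/2-c}),\\
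\bE(R_i-S_i)^2\lesssim\frac D{nb_0}\ll1,\qquad |R_i-S_i|^2\lesssim\frac D{nb_0^2}\ll\frac1b.
\end{gather*}
Hence Lemma \ref{unb} applies to $(R,K^b)$ in each fine bin, with $N=(1-\rho)|Q|/L\asymp n^\eta/b$. Choose $\theta$ with $\Delta_i^1=z_i'\theta+O((\kappa/n)^s)$. By \eqref{p1} and \eqref{lin},
\begin{equation}\label{resid}
e_i=d_i\Delta_i^1+O(n^{-1/2-c}).
\end{equation}
The vectors $x_l$ of Step 4 are independent, and $|x_l|\lesssim L^{-1/2}$ w.o.p. Moreover,
\begin{gather*}
\sum_l\bE x_lx_l'\preceq\frac{1+o(1)}{4h_*^2\sigma^2(1-\rho)^3}I\preceq(1-2\rho)I,\\
|m_l|\lesssim\sqrt{\kappa D/n}\ll1,\qquad |m_l-\bar m|\lesssim\sqrt{\kappa/n}\,(a\sqrt D+1).
\end{gather*}
Apply Proposition \ref{gauss} in each of the $O(n/\kappa)$ fine bins. The squared Hellinger distances add up to a quantity $\lesssim(\kappa/n)(a^4D^2+1)\ll1$.

Thus the conditional law of $V$ is within $n^{-c}$ of a Gaussian law with covariance $\sigma^2I_n$ and mean $\hat\mu_i^1+z_i'L^{-1}\sum_l\bE\hat\theta_{Q,l}$. By Lemma \ref{unb} and \eqref{resid}, this mean equals
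\[
\mu_i+(\mathcal A\Delta^1)_i+O(n^{-1/2-c}).
\]
Here $\mathcal A$ is a linear map that acts separately on each fine bin and satisfies $\|\mathcal Ax\|_\infty\le Ca\|x\|_\infty$. It does not depend on $\hat\mu^1$, because $K^b$ and $K^{b_0}$ are centered at $\hat\mu^0$. The remainder has Euclidean norm $O(n^{-c})$. The conditional law of $V$ is therefore within $O(n^{-c})$ of $N(\mu+\mathcal A\Delta^1,\sigma^2I_n)$.

\emph{Averaging over the second fit.} For a medium bin $Q$, let $v_Q$ be the restriction of $\mathcal A\Delta^1/\sigma$ to $Q$, replaced by zero if the second bound in \eqref{second} fails on $Q$. This replacement has negligible probability and changes the mean negligibly. The $v_Q$ are independent, and $|v_Q|\lesssim a$.

We use the usual formula for a Gaussian location mixture \citep{is}. If $\tilde v_Q$ is an independent copy of $v_Q$, the $\chi^2$ divergence of $\bE N(v_Q,I)$ from $N(0,I)$ is
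\[
\bE e^{v_Q'\tilde v_Q}-1\le|\bE v_Q|^2+\bE(v_Q'\tilde v_Q)^2.
\]
By \eqref{second} and \eqref{p1}, the sum of these bounds over the medium bins is
\[
\lesssim na^2D^{-2s}+a^2+Da^4\ll1.
\]
The mixture is thus within $n^{-c}$ of $N(\mu,\sigma^2I_n)$. All the events on which we conditioned hold w.o.p., so the theorem follows. \qed

\medskip\noindent{\bf Proof of Theorem \ref{iid}.}
We may assume that $1/2<s<1$. Use fine bins of size $\kappa\asymp n^{2\eta}$, with $\eta$ so small that $(\kappa/n)^s\ll n^{-1/2}$ and $\kappa\eps^2\ll1$. Keep Step 1, and let $\hat h$ be the average of $K_i^u$, $u=n^{-1/3}$, over all indices labelled $\mathsf B$. By \eqref{mom} and Bernstein's inequality, $|\hat h-h_1|\lesssim\eps$ w.o.p.

Run Step 4 with $\hat\mu^1=\hat\mu^0$, $R=S$, $\hat G_Q=\hat hI$, and the constant $\hat h$ in place of $K_i^b$. Lemma \ref{unb} now applies with $|e_i|\lesssim\eps^2+(\kappa/n)^s\ll n^{-1/2}$. The argument for the fine bins goes through with $\mathcal A=0$. \qed

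\medskip
The remaining proofs use the following family of distributions. Fix $h_0\in(h_*,\Gamma)$ with $x_0<1/(2h_0)$, and let $P_0$ be uniform on $[-1/(2h_0),1/(2h_0)]$. Let $g$ be smooth, bounded, odd and zero near the origin, with $\int_0^\infty g\,dP_0=h_0$. Let $\chi$ be smooth, odd and supported in $[-1,1]$, with $\chi(y)=y$ for $|y|\le1/2$. Consider the $P_0$-density
\begin{equation}\label{family}
1+v\chi'(y/b)+(1+v)\,t\,g(y),\qquad |t|\le b/4,\quad |v|\le c_0b^r.
\end{equation}
For small $b$, the two perturbations have disjoint supports, and the distribution function equals $\frac12+h_0(1+v)(y-t)$ on $|y|\le b/2$. The median is therefore $t$.

After centering at $t$, the Lebesgue density equals $h_0(1+v)$ on $|x|\le b/4$. Elsewhere on $[-x_0,x_0]$, the first perturbation changes this value by at most $Cc_0|x|^r$. The second is $O(|t|)$ and vanishes on a fixed neighborhood of zero. Hence the centered law belongs to $\cH_r$ when $c_0$ and $b$ are small enough.

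\medskip\noindent{\bf Proof of Theorem \ref{lower}.}
\emph{The prior.} By nesting of H\"older balls we may assume that $1/2<s<s_r$. Choose $\gamma$ with
\[
1-\frac1{2s}<\gamma<\frac1{2r(4s+1)},
\]
so that $\gamma\le r\gamma<1/6$. For a small $\eta>0$, redefine
\[
\kappa\asymp n^\gamma,\quad b=n^{-\gamma-\eta},\quad a=c_0b^r,\quad D\asymp n^\eta a^{-4},\quad A_2=n^{\eta-1/2},\quad A_1=A_2/a.
\]
Then $A_2\ll(\kappa/n)^s$, $A_1\ll D^{-s}$, $A_1\ll b$ and $\kappa D\ll n$.

Take $D$ disjoint cubes of order $n/D$ grid points each, called \emph{groups}. Let $\psi_j$ be a rescaled smooth bump supported in group $j$ and equal to one on its central half. In each central half, place $\nu\asymp n/(\kappa D)$ disjoint congruent cubes of $\kappa$ grid points, called \emph{cells}. There are $N=\nu D\asymp n/\kappa$ cells. We write $j(l)$ for the group of cell $l$. Let the $\varphi_l$ be grid translates of one rescaled smooth bump with values in $[0,1]$, each supported in its cell, and put $w^2=\sum_i\varphi_l(U_i)^2\asymp\kappa$. For $i$ in cell $l$, abbreviate $\varphi_l(U_i)$ to $\varphi_i$.

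Let $\tau_j,\omega_l,\lambda_l$ be independent random signs. Set $\beta=0$ and
\[
f=A_1\sum_j\tau_j\psi_j+A_2\sum_l\omega_l\varphi_l.
\]
This function lies in $\Lambda^\alpha(M)$ for large $n$. Let $Y_i$ have the law \eqref{family} with $t=\mu_i$ and $v=v_i$, where $v_i=a\lambda_l\varphi_i$ in cell $l$ and $v_i=0$ outside the cells. With $x=wA_2$ and $y=wA_1=x/a$, we have
\begin{equation}\label{scales}
x\sqrt N\gg1,\qquad y\sqrt\nu\ll1,\qquad nb\ll N,\qquad a^2N\gg\nu\sqrt D.
\end{equation}

\emph{A separating event.} For $V\in\bR^n$, define
\[
W_l=w^{-1}\sum_{i\in l}\varphi_iV_i,\qquad \Xi=\sum_{l\ne l',\ j(l)=j(l')}\lambda_l\lambda_{l'}W_lW_{l'}.
\]
Let $\mathcal E$ be the event that
\begin{gather*}
\max_l|W_l|\le\log n,\qquad \sum_l\omega_lW_l\ge\frac{xN}2,\\
\Big|\sum_l\tau_{j(l)}\lambda_lW_l\Big|\le\sqrt N\log n,\qquad |\Xi|\le\nu\sqrt D\log n.
\end{gather*}
Suppose first that $V\sim N(\mu,\sigma^2I_n)$ given the signs. Then $W_l=x\omega_l+y'\tau_{j(l)}+\sigma Z_l$, where $y'=O(y)$ is deterministic and the $Z_l$ are independent standard normal variables. Gaussian tails and Chebyshev's inequality give $P(\mathcal E)\to1$.

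We show that $P(\mathcal E)\to0$, uniformly in $T$, when $V$ is obtained from $Y$ by a transformation $T$. The two joint laws of the signs and $V$ then have total variation distance tending to one. This distance is the prior average of $\|TP_{\mu,\mathbf F}-N(\mu,\sigma^2I_n)\|_{TV}$, so the theorem will follow.

\emph{Conditional means of the signs.} Given $Y$, $V$ and any two of the three families of signs, the signs of the third family are independent. Indeed, the likelihood factorizes, and $V$ depends on the signs only through $Y$. Denote the corresponding conditional means by $\bar\tau_j,\bar\omega_l,\bar\lambda_l$. Each is the hyperbolic tangent of half a log-likelihood ratio.

Put $g_i=g(Y_i)$ and $G_l=w^{-1}\sum_{i\in l}\varphi_ig_i$. Given all the signs, the $g_i$ are independent and bounded, with means $O(A_1)$. Hence, w.o.p., both $|G_l|$ and $w^{-1}|\sum_{i\in l}\varphi_i^2g_i|$ are $\lesssim1$ for all $l$. Also w.o.p., the number of observations in $[-b,b]$ is $\lesssim1$ in each cell and at most $Cnb$ in total. We work on these events.

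Half the log-likelihood ratio for $\omega_l$ is
\[
\sum_{i\in l}\artanh\frac{(1+v_i)A_2\varphi_ig_i}{1+(1+v_i)A_1\tau_{j(l)}g_i}=A_2\sum_{i\in l}(1+v_i)\varphi_ig_i+O(xy).
\]
Therefore
\begin{equation}\label{om}
\bar\omega_l=x\big(G_l+O(n^{-c})\big).
\end{equation}
For $\lambda_l$ it is
\[
\sum_{i\in l}\artanh\big(a\varphi_i\chi'(Y_i/b)\big)+\sum_{i\in l}\artanh\frac{a\varphi_i\mu_ig_i}{1+\mu_ig_i}.
\]
The second sum equals $a\sum_{i\in l}\varphi_i\mu_ig_i+O(ay^2)=x(\tau_{j(l)}G_l+O(n^{-c}))$. Let $H_l$ be the hyperbolic tangent of the first sum. It is a function of $Y$ alone, $|H_l|\lesssim a$, and $H_l\ne0$ for at most $Cnb$ cells. The derivative of $\tanh$ is $1+O(n^{-c})$ on the relevant range, so
\begin{equation}\label{la}
\bar\lambda_l=H_l+x\big(\tau_{j(l)}G_l+O(n^{-c})\big).
\end{equation}
For $\tau_j$, half the log-likelihood ratio is a sum of $O(n/D)$ terms of the form $(1+v_i)A_1\psi_j(U_i)g_i+O(A_1^2)$. Since $A_1\sqrt{n/D}\asymp y\sqrt\nu\ll1$, Hoeffding's inequality gives, w.o.p.,
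\begin{equation}\label{ta}
|\bar\tau_j|\lesssim y\sqrt\nu.
\end{equation}

\emph{The contradiction.} Define the vectors $\mathbf t,\mathbf b\in\bR^D$ by
\[
\mathbf t_j=\sum_{l:\,j(l)=j}H_lW_l,\qquad \mathbf b_j=\sum_{l:\,j(l)=j}\bar\lambda_lW_l.
\]
The vector $\mathbf t$ is a function of $(Y,V)$. By the conditional Hoeffding inequality, w.o.p.,
\begin{equation}\label{hoef}
\begin{gathered}
\Big|\sum_l(\omega_l-\bar\omega_l)W_l\Big|+\Big|\sum_l\tau_{j(l)}(\lambda_l-\bar\lambda_l)W_l\Big|\lesssim|W|,\\
\Big|\sum_j(\tau_j-\bar\tau_j)\mathbf t_j\Big|\lesssim|\mathbf t|.
\end{gathered}
\end{equation}
Moreover, except with probability $\log^{-2}n$, the variable $\Xi$ lies within $\log n$ conditional standard deviations of its conditional mean given $(Y,V,\tau,\omega)$. Suppose that all these events and $\mathcal E$ occur. We derive a contradiction for large $n$ in three steps.

First, the output must follow the data within the cells. Since $|W|\lesssim\sqrt N\ll xN$, the second condition of $\mathcal E$, \eqref{hoef} and \eqref{om} give
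\[
\sum_lG_lW_l\ge N/3.
\]

Second, the resulting dependence on $\lambda$ must be cancelled through the $H_l$. The third condition of $\mathcal E$, \eqref{hoef} and \eqref{la} give
\[
\Big|\sum_j\tau_j\mathbf t_j+x\sum_lG_lW_l\Big|\ll xN.
\]
Thus $|\sum_j\tau_j\mathbf t_j|\ge xN/4$. On the other hand, \eqref{ta} and \eqref{hoef} show that this sum is $\lesssim(1+y\sqrt N)|\mathbf t|$ in absolute value. As $y\sqrt N\gg1$ and $x=ay$, we obtain $a\sqrt N\lesssim|\mathbf t|$. By \eqref{la} and \eqref{scales},
\[
|\mathbf b-\mathbf t|\lesssim x\nu\sqrt D=a\sqrt N\,y\sqrt\nu\ll a\sqrt N.
\]
Consequently,
\begin{equation}\label{big}
a^2N\lesssim|\mathbf b|^2.
\end{equation}

Third, this cancellation shows up in $\Xi$. The conditional mean of $\Xi$ is $|\mathbf b|^2-\sum_l\bar\lambda_l^2W_l^2$. Because few of the $H_l$ are nonzero,
\[
\sum_l\bar\lambda_l^2W_l^2\lesssim a^2nb+x^2N\ll a^2N.
\]
Expand $\Xi$ in the conditionally independent variables $\lambda_l-\bar\lambda_l$. The linear coefficients are $2W_l(\mathbf b_{j(l)}-\bar\lambda_lW_l)$, and the quadratic ones are $2W_lW_{l'}$ for pairs in the same group. The conditional variance is therefore $\lesssim\nu|\mathbf b|^2+\nu^2D$. By \eqref{big} and \eqref{scales}, this is $\ll|\mathbf b|^4$. Hence $\Xi\ge|\mathbf b|^2/2\gg\nu\sqrt D$, which contradicts the last condition of $\mathcal E$. \qed

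\medskip\noindent{\bf Proof of Theorem \ref{reverse}.}
We may assume that $1/2<s<1$. Take $h_0$ close to $h_*$ and $g$ close to $2h_0\operatorname{sign}$ in $L_2(P_0)$. There are then $\sigma_1>\sigma$ and $\rho\in(0,1/4)$ with $\sigma_1^2\int g^2dP_0\le1-2\rho$.

Let $V\sim N(\mu,\sigma^2I_n)$, let $Z$ be an independent standard Gaussian vector, and define $u>0$ by $\sigma_1^2=(1+u^2)\sigma^2$. The vectors $V^0=V-\sigma Z/u$ and $V^1=V+u\sigma Z$ are independent. Let $\hat\mu$ be the least squares fit of $V^0$ on the coarse bins. By Assumption \ref{ades} and \eqref{taylor}, the error $\Delta=\mu-\hat\mu$ satisfies $\|\Delta\|_\infty\lesssim\eps$ w.o.p. Condition on such a fit.

It suffices to generate, up to $O(n^{-c})$ in total variation, independent $y_i$ with $P_0$-densities $1+\Delta_ig$. Indeed, by \eqref{family} with $v=0$, the vector $\hat\mu+y$ then has a law $P_{\mu,\mathbf F}$ with $\mathbf F\in\cH_r^n$. Averaging over $\hat\mu$ gives the required mixture.

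Use fine bins of size $\kappa\asymp n^\eta$, where $(\kappa/n)^s\ll n^{-1/2}$ and $\kappa\eps^2\ll1$. In such a bin,
\[
W=\frac1{\sigma_1\sqrt{|Q|}}\sum_{i\in Q}z_i(V_i^1-\hat\mu_i)\sim N(\theta,I),\qquad |\theta|\ll1.
\]
For $y\in\bR^Q$, put $x_i=\sigma_1|Q|^{-1/2}g(y_i)z_i$ and $\hat p_y=\prod_{i\in Q}(1-x_i'\nabla)\phi$. Under $P_0^Q$ the $x_i$ are centered and satisfy the hypotheses of Lemma \ref{pos}. In particular, $y\mapsto\hat p_y(W)/\phi(W)$ has $P_0^Q$-integral one. Draw $y$ from its normalized positive part.

Integration by parts gives
\[
\int\hat p_y(w)\,e^{\theta'w-|\theta|^2/2}dw=\prod_{i\in Q}(1+x_i'\theta)=\prod_{i\in Q}\big(1+(\Pi\Delta)_i\,g(y_i)\big),
\]
where $\Pi$ is the orthogonal projection on $\mathcal Z_Q$. The density of the output differs from this product, in $L_1(P_0^Q)$, by at most
\[
2\iint(\hat p_y)_-(w)\,e^{\theta'w}\,dw\,dP_0^Q(y).
\]
This is negligible by Lemma \ref{pos}: the exponential is bounded on $\mathcal B$, and Cauchy--Schwarz applies off $\mathcal B$. Finally, $\|\Pi\Delta-\Delta\|_\infty\le C(\kappa/n)^s$. Replacing $\Pi\Delta$ by $\Delta$ in all bins costs at most $Cn(\kappa/n)^{2s}\ll1$ in squared Hellinger distance. \qed

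\medskip\noindent{\bf Proof of Corollary \ref{risk}.}
For the first statement, compose any procedure with the transformations of Theorems \ref{upper} and \ref{reverse}.

For the second, use the prior from the proof of Theorem \ref{lower}, after adding $e^{-n}\sum_l\lambda_l\varphi_l$ to $f$. This changes the laws of the data negligibly in both models, and $f$ now determines all the signs. Let $p_n\to0$ be an upper bound on the probability of $\mathcal E^c$ in the Gaussian model. Call a sign configuration typical if its conditional Gaussian probability of $\mathcal E^c$ is at most $\sqrt{p_n}$. Typical configurations have prior probability at least $1-\sqrt{p_n}$.

Let the action be a vector $V\in\bR^n$. The loss is one if $\beta=0$, $f$ comes from a typical configuration, and $\mathcal E$ fails. Otherwise it is zero. In the Gaussian model, reporting the data has maximal risk at most $\sqrt{p_n}$. In model \eqref{model}, every procedure is a transformation, so the proof of Theorem \ref{lower} shows that the Bayes risk tends to one. \qed

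\end{document}
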